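# Random linear systems with sparse solutions – large deviations in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\ell_1$ recovery of a $k$-sparse vector in $\mathbb R^n$ from $m$ Gaussian equations. Stojnic determined the exponential rates of failure and success when $k,m,n$ grow proportionally. We show that his rate function determines the success probability itself to within two equations, for all $k,m,n$. If $r(m)$ is the signed root of the rate function, that probability lies between $\Phi(r(m))$ and $\Phi(r(m+2))$. The number of equations needed at any confidence level is therefore one of three explicit consecutive integers. In the proportional regime we also find the exact prefactor, with relative error $O(1/n)$ uniformly across the phase transition. Both results hold for general and for nonnegative vectors.

**Index Terms: Linear systems of equations; sparse solutions; $\ell_1$ minimization; large deviations; finite dimensions.**

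## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Fix $\tilde x\in\mathbb R^n$ with exactly $k$ nonzero entries, where $1\le k<n$, and let $y=A\tilde x$. One tries to recover $\tilde x$ by solving
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\tag{1}$$
or, if $\tilde x$ is known to be nonnegative,
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ x\ge0.\tag{2}$$
Let $P_{cor}(m)$ be the probability that $\tilde x$ is the unique solution, and let $P_{err}=1-P_{cor}$. Then $P_{cor}(m)=0$ for $m<k$ and $P_{cor}(m)=1$ for $m\ge n$.

Write $\alpha=m/n$ and $\beta=k/n$. Both programs have a phase transition at a point $\alpha_w=\alpha_w(\beta)$. It was found geometrically by Donoho [1] and Donoho and Tanner [2], and probabilistically by Stojnic [3]. Our starting point is [4], where Stojnic computed the large deviation rate $I_{ldp}(\alpha,\beta)$ on both sides of the transition. This identifies the smaller of $P_{err}$ and $P_{cor}$ up to a factor $e^{o(n)}$.

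Three other kinds of results are known. Exponential upper bounds on the tails in finite dimensions appear in [4, 5, 6]. Exact expressions, as sums of products of angle integrals, appear in [7]. Goldstein, Nourdin and Peccati [8] proved a central limit theorem for the transition, and Kabluchko [9] recently proved central and local limit theorems for general cones under the optimal hypothesis. These limit theorems have additive errors, so they do not resolve the tails.

We put $r(m)=\operatorname{sgn}(\alpha-\alpha_w)\sqrt{-2nI_{ldp}(\alpha,\beta)}$ and prove that
$$\Phi(r(m))\le P_{cor}(m)\le\Phi(r(m+2))\qquad\text{for all }k\le m\le n,\tag{3}$$
where $\Phi$ is the standard normal distribution function. There is no error term and no restriction on the sparsity. To our knowledge, no earlier estimate locates every quantile of the transition to within a constant number of equations.

The model for (3) is the binomial inequality of Alfers and Dinges [10] and Zubkov and Serov [11], extended to other classical laws by Harremoës [12]. We borrow their idea of differentiating in a parameter and counting sign changes. Here the parameter is the sparsity, which we make continuous.

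Section 2 recalls the rate function. Section 3 proves (3) for general vectors and computes the prefactor. Section 4 supplies the additional steps for nonnegative vectors.

## 2 Phase transitions and the rate function

Let $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. Put $a=2$ for program (1) and $a=1$ for program (2), and set
$$Q=a\bar\Phi,\qquad F=1-Q,\qquad h=\phi/\bar\Phi,\qquad\eta=a\phi/F.$$
We use $F$ and $\eta$ only on the positive half-line. For real $\kappa>0$ and $\ell,M\ge0$, write $j=\kappa+\ell$ and $N=\ell+M>0$, and define
$$K(u)=\frac{ju^2}2+\ell\log Q(u),\qquad L(u)=\frac{ju^2}2-M\log F(u).$$
These functions are strictly convex. Their minimizers $s$ and $t$ solve
$$js=\ell h(s),\qquad jt=M\eta(t),\tag{4}$$
with $t=L(t)=0$ if $M=0$. Set
$$R=L(t)-K(s)+\ell\log\frac\ell N+M\log\frac MN,\qquad r=\operatorname{sgn}(s-t)\sqrt{2R}.\tag{5}$$
The linear system corresponds to $(\kappa,\ell,M)=(k,m-k,n-m)$. This defines $R(m)$ and $r(m)$ for real $m\in[k,n]$. We put $r(m)=+\infty$ for $m>n$.

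The parameters $\beta_w,\beta_0$ of [4] are given by $F(t)=\frac{1-\alpha}{1-\beta_w}$ and $F(s)=\frac{1-\alpha}{1-\beta_0}$. The quantity $-R/n$ is the exponent $\Psi_{com}+\Psi_{int}-\Psi_{ext}=I_{ldp}$ of that paper. As $m$ grows, $s$ increases and $t$ decreases, and they meet at $m=n\alpha_w$.

**Theorem 1** ([4]). *Fix $0<\beta<\alpha<1$ and let $n\to\infty$. If $\alpha>\alpha_w$, then $n^{-1}\log P_{err}\to I_{ldp}(\alpha,\beta)$. If $\alpha<\alpha_w$, then $n^{-1}\log P_{cor}\to I_{ldp}(\alpha,\beta)$.*

This theorem follows from (3), and we do not use it.

### 2.1 Properties of $h$ and $\eta$

The density $\pi_u(y)=\phi(y+u)/\bar\Phi(u)$ on $y\ge0$ has mean $\mu(u)=h(u)-u$ and variance $v(u)=-\mu'(u)$. Also $h'=h\mu$. Sampford [13] proved that $0<h'<1$ and $h''>0$ on $\mathbb R$. We need four further facts.

*1) Let $\nu(u)=u+\eta(u)$. Then $\eta$ is decreasing and convex, and $u+1/\nu(u)$ is increasing.*

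We have $\eta'=-\eta\nu$. Both $\eta''$ and $(u+1/\nu)'$ have the sign of $(u+\eta)(u+2\eta)-1$. For $a=1$ this is positive, because $\eta(u)=h(-u)$. Passing to $a=2$ only increases $\eta$.

*2) The function $u\mu(u)$ has positive derivative.*

Integration by parts gives $u\mu(u)=1-E_{\pi_u}y^2$. The derivative of this is $\operatorname{Cov}_{\pi_u}(y,y^2)>0$.

*3) Let $\rho,\pi$ be positive continuous densities on $[0,\infty)$ with equal means and with $\rho/\pi$ log-concave. Then $\rho(0)\le\pi(0)$ and $E_\rho y^2\le E_\pi y^2$.*

This is the classical cut argument (see [14]). If $\rho\ne\pi$, then $\{\rho>\pi\}$ is an interval. Since $\rho-\pi$ is orthogonal to affine functions, its endpoints satisfy $0<y_1<y_2<\infty$. Now integrate $(y-y_1)(y-y_2)(\rho-\pi)\le0$.

*4) For $u\ge0$, the function $\gamma=uv/\mu$ takes values in $[0,1)$. Both $\gamma$ and $u^2(3-\gamma)/(1+\gamma)$ are nondecreasing.*

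Since $(u\mu)'=\mu(1-\gamma)$, fact 2 gives $\gamma<1$. Under $\pi_u$, the variable $y/\mu$ has mean one and density proportional to $e^{-u\mu x-\mu^2x^2/2}$. Since $\mu$ decreases, fact 3 shows that $v/\mu^2$ is nondecreasing. Hence so is $\gamma=(u\mu)(v/\mu^2)$.

Next, $v'<0$ gives $u\gamma'\le\gamma(1+\gamma)$. Therefore
$$u\frac d{du}\log\frac{u^2(3-\gamma)}{1+\gamma}\ge2-\frac{4\gamma}{3-\gamma}\ge0.$$

### 2.2 Properties of $s$, $t$ and $R$

Let $J(u)=\ell\log\frac\ell{NQ(u)}+M\log\frac M{NF(u)}\ge0$. Since $L-K-J$ is constant,
$$R=K(t)-K(s)+J(t)\ge0.\tag{6}$$
If $\ell,M>0$, then $s-t$ has the sign of $L'(s)=J'(s)$, which is the sign of $\ell-NQ(s)$. So $R=0$ exactly when $s=t$, that is, when $Q(s)=\ell/N$.

Put $B=K''(s)$ and $D=L''(t)$. When no argument is shown, $h,\mu,\gamma$ are evaluated at $s$ and $\eta,\nu$ at $t$. From (4),
$$\kappa s=\ell\mu,\qquad B=\kappa(1+\gamma)=j(1-s\mu),\qquad D=j(1+t\nu),\tag{7}$$
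with $D=j$ if $M=0$. Differentiating in $\kappa$ with $\ell,M$ fixed gives
$$s'=-s/B,\qquad t'=-t/D,\qquad R'=(t^2-s^2)/2.\tag{8}$$
Let $\ell>0$. Then $s$ decreases from $\infty$ to $0$ as $\kappa$ runs over $(0,\infty)$. At a zero of $R$ we have $R''=s^2(1/B-1/D)>0$. Consequently $z=-r$ is a smooth function of $\kappa$ with $z'>0$.

## 3 Large deviations in finite dimensions

The calculations below hold for both values of $a$ unless we say otherwise. From now on $\ell$ and $M$ are integers, except where we differentiate in them.

### 3.1 High-dimensional geometry

By symmetry we may take $\tilde x$ positive on its support $T$. Recovery fails exactly when $\ker A$ meets the descent cone $C$ nontrivially. The polar cone is
$$C^\circ=\{w:\ \text{for some }\theta\ge0,\ w_i=\theta\text{ on }T\text{ and }|w_i|\le\theta\text{ off }T\}$$
for program (1). For program (2), replace $|w_i|$ by $w_i$.

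Project a standard Gaussian vector $g$ onto $C^\circ$. Let $V$ be the codimension of the face that contains the projection in its relative interior. Since $C$ is not a subspace, the conic Crofton formula [6, (5.10)] gives $P_{err}(m)=2P(V\in\{m+1,m+3,\dots\})$. Thus
$$P_{err}(m-1)+P_{err}(m)=2P(V\ge m).\tag{9}$$

For the $N=n-k$ indices off $T$, put $\xi_i=|g_i|$ for program (1) and $\xi_i=g_i$ for program (2). Let $N_+$ be the number of positive $\xi_i$. The projection has parameter $\theta^*$ equal to the positive part of the root of the decreasing function
$$W(\theta)=\sum_{i\in T}g_i-k\theta+\sum_{i\notin T}(\xi_i-\theta)_+.$$
Almost surely, $V=k+\#\{i:\xi_i>\theta^*\}-\mathbf 1\{\theta^*>0\}$.

Let $\ell=m-k\in\{0,\dots,N-1\}$. Let $\tau$ be the positive part of the $(\ell+1)$-th largest $\xi_i$, and let $S=\sum(\xi_i-\tau)_+$. Checking the cases $\theta^*>0$ and $\theta^*=0$ shows that $\{V\ge m\}=\{N_+\ge\ell,\ W(\tau)<0\}$ almost surely. So $P(V\ge m)=q(k)$, where
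$$q(\kappa)=E\Big[\Phi\Big(\frac{\kappa\tau-S}{\sqrt\kappa}\Big);\ N_+\ge\ell\Big].$$
Its derivative is given by
$$2q'(\kappa)=E\Big[\Big(\tau+\frac S\kappa\Big)\frac1{\sqrt\kappa}\,\phi\Big(\frac{\kappa\tau-S}{\sqrt\kappa}\Big);\ N_+\ge\ell\Big].\tag{10}$$

On $\{N_+\ge\ell\}$, the joint law of $\tau=u$ and the $\ell$ positive excesses $y_i$, taken in random order, is $\binom N\ell\prod a\phi(y_i+u)\,dy\,d(F^M)(u)$. Here $d(F^M)$ includes the atom $F(0)^M$ at zero. With $S=\sum y_i$ we have
$$\phi\Big(\frac{\kappa u-S}{\sqrt\kappa}\Big)\prod\phi(y_i+u)=e^{-ju^2/2}\,\phi\Big(\frac S{\sqrt\kappa}\Big)\prod\phi(y_i).\tag{11}$$
Define
$$I_\ell(\kappa)=\int_{\mathbb R_+^\ell}\frac1{\sqrt\kappa}\,\phi\Big(\frac S{\sqrt\kappa}\Big)\prod a\phi(y_i)\,dy,$$
and let $E_*$ denote expectation under the normalized integrand. By (11), the $\tau$ term of (10) equals
$$f_\ell(\kappa)=\binom N\ell(N-\ell)\,a\phi(0)\,I_\ell(\kappa)\int_0^\infty ue^{-(\kappa+\ell+1)u^2/2}F(u)^{N-\ell-1}\,du.\tag{12}$$

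For $\ell\ge1$, let $\rho$ be the density of $y_1$ under $E_*$. Integration by parts in $y_1$ gives
$$\frac{a\phi(0)I_{\ell-1}}{I_\ell}=\rho(0)=E_*\Big[y_1+\frac S\kappa\Big]=\frac j\ell\,E_*\frac S\kappa.\tag{13}$$
Also $\int e^{-ju^2/2}d(F^M)=j\int_0^\infty ue^{-ju^2/2}F^Mdu$. Hence the $S$ term of (10) equals $f_{\ell-1}$.

For $\ell\ge1$ we therefore have $2q'=f_\ell+f_{\ell-1}$ and $q(0+)=0$. For $\ell=0$ we have $2q'=f_0$ and $q(0+)=1/2$.

**Theorem 2.** *For both programs and $k\le m<n$, one has $P_{err}(m)=\int_0^kf_{m-k}(\kappa)\,d\kappa$.*

*Proof.* Integrate the formulas for $q'$. Then apply (9) inductively, starting from $P_{err}(k-1)=1$. ∎

Conditioning on $\tau$ gives $f_\ell=E[f^\tau;\ \tau>0]$, where
$$f^u(\kappa)=E_{\pi_u^{\otimes\ell}}\Big[\frac u{\sqrt\kappa}\,\phi\Big(\frac{\kappa u-S}{\sqrt\kappa}\Big)\Big]=uI_\ell(\kappa)e^{-K(u)}.\tag{14}$$
The classical integral $\int_0^\infty\kappa^{-1/2}e^{-u^2\kappa/2-S^2/(2\kappa)}d\kappa=\sqrt{2\pi}\,e^{-uS}/u$ shows that
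$$\int_0^\infty f^u\,d\kappa=1,\qquad\int_0^\infty f_\ell\,d\kappa=P(N_+>\ell).\tag{15}$$

### 3.2 A detailed analysis of $f_\ell$

**The internal factor.** We claim that
$$s^2-\frac1\kappa\le2(\log I_\ell)'\le s^2-\frac1j.\tag{16}$$
For $\ell=0$ both bounds are equalities, so let $\ell\ge1$. Differentiation gives $2(\log I_\ell)'=E_*S^2/\kappa^2-1/\kappa$.

Choose $\sigma\in\mathbb R$ with $\mu(\sigma)=E_*y_1$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\rho/\pi_\sigma$ is log-concave. Fact 3 and (13) give $(j/\kappa)\mu(\sigma)\le h(\sigma)$. This says that $K'(\sigma)\ge0$, so $\sigma\ge s$ and $E_*S=\ell\mu(\sigma)\le\kappa s$.

The Brascamp–Lieb inequality [15] says that conditioning a Gaussian law on a convex set does not increase the variance of a linear functional. Thus
$$\operatorname{Var}_*S\le\mathbf 1^T(\mathrm{Id}+\mathbf 1\mathbf 1^T/\kappa)^{-1}\mathbf 1=\kappa\ell/j.$$
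This proves the upper bound in (16).

For the lower bound, integration by parts gives $E_*[y_1^2+y_1S/\kappa]=1$. By facts 3 and 2,
$$E_*S^2/\kappa=\ell(1-E_*y_1^2)\ge\ell\sigma\mu(\sigma)\ge\ell s\mu(s)=\kappa s^2.$$

**The external factor.** Let $u$ have density proportional to $e^{-L(u)}$ on $(0,\infty)$. Integration by parts gives $EL'(u)\ge0$ and $E[uL'(u)]=1$. By fact 1, $L'$ is concave, so $L'(u)\le D(u-t)$. It follows that $Eu\ge t$ and $1\le D(Eu^2-tEu)$. Therefore
$$2\frac d{d\kappa}\log\int_0^\infty e^{-L(u)}du=-Eu^2\le-t^2-\frac1D.\tag{17}$$

**Counting sign changes.** We use the method of [10, 11] in the following form. Let $f,p,z$ be smooth functions on $(0,\infty)$, with $f$ integrable and $f,p,z'>0$. Put
$$R=\frac{z^2}2,\qquad\mathcal D=\frac1p\frac d{d\kappa},\qquad\Omega=2R\,\mathcal D^2R-(\mathcal DR)^2,\qquad\Delta(\kappa)=\int_0^\kappa f-\Phi(z(\kappa)).$$

* **(A)** Suppose that $fe^R/p$ is nondecreasing, $\mathcal D^2R$ is nonincreasing, and $z$ has a zero. Then $\Delta\le\max\{\Delta(0+),\Delta(\infty)\}$.
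* **(B)** Suppose that $fe^R/p$ is nonincreasing and $\mathcal D^2R$ is nondecreasing. Suppose also that either $z$ has a zero, or $z<0$ and $\Omega(\infty)\le0$. Then $\Delta\ge\min\{\Delta(0+),\Delta(\infty)\}$.

To prove these, note that $\Omega=z^3\mathcal D^2z$ and $\mathcal D\Omega=2R\,\mathcal D^3R$. In case (B), $\Omega$ is nondecreasing and $z\Omega\ge0$, so $\mathcal Dz$ is nondecreasing. Hence
$$\Delta'=\phi(z)z'\Big(\frac{\sqrt{2\pi}\,fe^R}{p\,\mathcal Dz}-1\Big)$$
changes sign at most once, from positive to negative. In case (A) all these directions are reversed.

### 3.3 Lower bound on $P_{cor}$

The case $m=n$ is trivial. If $m=k$, then $R=kt^2/2-N\log F(t)$ and $r<0$. Since $e^{x^2/2}\bar\Phi(x)$ decreases,
$$P_{cor}=2E\bar\Phi(\sqrt k\,\tau)\ge F(t)^N\bar\Phi(\sqrt k\,t)\ge\bar\Phi(\sqrt{2R})=\Phi(r).$$
Assume from now on that $\ell,M\ge1$.

**Conditioning on $\tau$.** Fix $u>0$. We apply (A) to $f^u$, with $p=\kappa^{-1/2}$, $R_u=K(u)-K(s)$ and $z_u=\operatorname{sgn}(u-s)\sqrt{2R_u}$.

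Since $R_u'=(u^2-s^2)/2$ and $R_u''>0$, the function $z_u$ is smooth, has positive derivative, and has a zero. By (14) and (16), $f^ue^{R_u}/p=u\sqrt\kappa\,I_\ell e^{-K(s)}$ is nondecreasing. By (7) and (8),
$$\mathcal D^2R_u=\frac{u^2}4+\frac{s^2(3-\gamma)}{4(1+\gamma)},$$
which is nonincreasing in $\kappa$ by fact 4. Finally, $\Delta(0+)\le0$, and $\Delta(\infty)=0$ by (15), because $z_u\to\infty$.

Now fix $\kappa=k$ and write $\zeta(u)=z_u(k)$. Theorem 2 and (A) give
$$P_{err}\le E[\Phi(\zeta(\tau));\ \tau>0].\tag{18}$$

**Averaging over $\tau$.** The increasing function $\zeta$ is concave. Indeed, $\zeta^3\zeta''$ vanishes at $s$ and has derivative $\zeta^2K'''=-\ell\zeta^2h''\le0$. The function $H=-\log Q$ is increasing and convex, so $\zeta\circ H^{-1}$ is concave too.

The variables $H(\xi_i)$ are standard exponentials. By Rényi's representation, their $(\ell+1)$-th largest value $X$ has the law of $\sum_{i=\ell+1}^Ne_i/i$, with $e_i$ i.i.d. standard exponentials. Put $x_0=H(t)$ and $b=\zeta'(t)/h(t)>0$. Bounding $\zeta\circ H^{-1}$ by its tangent at $x_0$ in (18), we get
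$$P_{err}\le P(Y\ge0),\qquad Y=\zeta(t)+b(X-x_0)+G,$$
where $G$ is an independent standard normal.

For $\omega<\ell$ and $b\theta<\ell$, define
$$\Lambda_0(\omega)=-\int_\ell^N\log\Big(1-\frac\omega x\Big)dx,\qquad\Lambda(\theta)=\theta(\zeta(t)-bx_0)+\frac{\theta^2}2+\Lambda_0(b\theta).$$
Comparing the sum $\log Ee^{\omega X}=-\sum_{i=\ell+1}^N\log(1-\omega/i)$ with the integral gives
$$\log Ee^{\theta Y}\le\Lambda(\theta)\quad(0\le\theta<\ell/b),\qquad\log Ee^{\theta Y}\ge\Lambda(\theta)\quad(\theta\le0).\tag{19}$$

We next minimize $\Lambda$. The derivatives $\Lambda_0'(\omega)=\log\frac{N-\omega}{\ell-\omega}$ and $(J\circ H^{-1})'(x)=\ell-\frac M{e^x-1}$ are inverse functions. Also $\Lambda_0(0)=0$, and $J\circ H^{-1}$ vanishes at $x=\log(N/\ell)$, where we read $J$ as a function of $Q=e^{-x}\in(0,1)$. So these two functions are Legendre conjugates.

Put $\theta_0=-\zeta(t)$, which has the sign of $r$. The equation $K'(t)+J'(t)=0$ says that $(J\circ H^{-1})'(x_0)=b\theta_0$. Hence $\Lambda'(\theta_0)=0$, and by (6),
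$$\min\Lambda=\Lambda(\theta_0)=-\zeta(t)^2/2-J(t)=-R.\tag{20}$$

To finish we use Ehrhard's inequality [16], in the manner of [17, 18]. It states that $x\mapsto\Phi^{-1}(P(Y\le x))$ is concave when $Y$ is a convex function of a standard Gaussian vector. This applies here, because each $e_i$ is half a sum of two squared normals. So $Y$ has the law of $\psi(G)$ for a convex increasing bijection $\psi$ of $\mathbb R$. Let $\psi(c)=0$, so that $P(Y\ge0)=\Phi(-c)$. We show that $c\ge r$.

If $r>0$, shift $G$ by $c_+=\max(c,0)$. Then (19), (20) and Jensen's inequality give
$$-R\ge\log Ee^{\theta_0Y}\ge\theta_0E\psi(G+c_+)-c_+^2/2\ge-c_+^2/2.$$
Thus $c\ge r$.

If $r\le0$, we may assume $c<0$. Take a supporting line $\psi(x)\ge d(x-c)$, where $d>0$, and put $\theta=c/d$. Then $-R\le\log Ee^{\theta Y}\le-c^2/2$, and again $c\ge r$.

This proves $P_{cor}(m)\ge\Phi(r(m))$ for both programs.

### 3.4 Upper bound on $P_{cor}$

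We may assume $m+2\le n$. In this subsection we set
$$\ell=m+2-k\ge2,\qquad M=n-m-2\ge0,$$
so that $z(k)=-r(m+2)$. Integration by parts in (12) gives
$$f_{\ell-2}=\binom N{\ell-1}(\ell-1)\,a\phi(0)\,\frac{I_{\ell-2}}{j-1}\Big[F(0)^{M+1}+(M+1)\,a\phi(0)\int_0^\infty e^{-L(u)}du\Big].\tag{21}$$
Let $f$ be this expression with the term $F(0)^{M+1}$ deleted. Then $P_{err}(m)\ge\int_0^kf$. We apply (B) with $p=s^2\sqrt\eta$ if $M\ge1$, and with $p=s^2$ if $M=0$. In both cases, (4) and (8) give
$$2(\log p)'=-\frac4B+\frac1j-\frac1D.$$

**Monotonicity of $fe^R/p$.** Let $\ell$ vary continuously with $\kappa$ fixed. By (7),
$$\partial_\ell(s^2)=\frac{2s\mu}B=\frac2B-\frac2j.$$
Moreover, $B=\kappa(1+\gamma)$ is nondecreasing in $\ell$ by fact 4. Let $\tilde s$ be the value of $s$ at $\ell-2$. Then
$$\tilde s^2\le s^2-\frac4B+2\int_{j-2}^j\frac{dx}x\le s^2-\frac4B+\frac1{j-2}+\frac2{j-1}+\frac1j,$$
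where the last step is the trapezoid bound for a convex function. Combining this with (16) and (17), we obtain
$$2(\log f)'\le\tilde s^2-\frac1{j-2}-\frac2{j-1}-t^2-\frac1D\le-2R'+2(\log p)'.$$
So $fe^R/p$ is nonincreasing.

**Monotonicity of $\mathcal D^2R$.** If $M=0$, then $z<0$, $\mathcal DR=-1/2$ and $\Omega=-1/4$, so (B) applies.

If $M\ge1$, then $\mathcal DR=(t^2/s^2-1)/(2\sqrt\eta)$. Differentiating by (8) gives
$$\mathcal D^2R=\frac1{s^2\eta}\Big[\frac{t^2}{s^2}\Big(\frac1B-\frac1j\Big)+\frac{1+3t^2/s^2}4\Big(\frac1j-\frac1D\Big)\Big].$$
By (4) and (7), this equals
$$\mathcal D^2R=\frac{M^2\eta}{\ell^3h^2(1+\gamma)}+\frac M{4\ell^2h^2(t+1/\nu)}\Big(1+\frac{3M^2\eta^2}{\ell^2h^2}\Big).\tag{22}$$
As $\kappa$ grows, $s$ and $t$ decrease. By Section 2.1, $h$, $\gamma$ and $t+1/\nu$ then decrease, while $\eta$ increases. Hence (22) is nondecreasing.

**The endpoints.** We have $u^2/2+\log Q(u)\to-\infty$ as $u\to\infty$. So $K(s)\to-\infty$ as $\kappa\to0$, which gives $z\to-\infty$ and $\Delta(0+)=0$.

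Now take $a=2$. Then $F(0)=0$, so $\int_0^\infty f=1$ by (15), and $\Delta(\infty)\ge0$. If $M\ge1$, then $z$ has a zero, because $Q(s)$ runs over $(0,1)$. Thus (B) yields $P_{err}(m)\ge\Phi(-r(m+2))$.

We have arrived at the main result.

**Theorem 3** ($\ell_1$'s large deviations in every dimension). *Consider program (1), and define $r$ by (5) with $a=2$. For all integers $1\le k\le m\le n$ with $k<n$,*
$$\boxed{\ \Phi(r(m))\le P_{cor}(m)\le\Phi(r(m+2)).\ }$$
*For $\delta\in(0,1)$, let $\hat m$ be the least integer $m\ge k$ with $r(m)\ge\Phi^{-1}(\delta)$. Then the least $m$ with $P_{cor}(m)\ge\delta$ is $\hat m-2$, $\hat m-1$ or $\hat m$.*

*Proof.* The inequalities were proved in Sections 3.3 and 3.4. They give $P_{cor}(\hat m)\ge\delta$, and $P_{cor}(m)<\delta$ for $m\le\hat m-3$. ∎

For example, the median of the transition always lies between $\lceil n\alpha_w\rceil-2$ and $\lceil n\alpha_w\rceil$, even when $k=1$.

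### 3.5 The prefactor

Return to $\ell=m-k$ and $M=n-m$. Let $(\alpha,\beta)$ range over a compact subset of $\{0<\beta<\alpha<1\}$, and let $\kappa\in[k/2,2k]$. All estimates below are uniform over this range.

By (14), $I_\ell e^{-K(s)}$ is the density of $\sqrt\kappa\,G+\sum_{i\le\ell}y_i$ at its mean $\kappa s$, where the $y_i$ are i.i.d. with density $\pi_s$. This sum has variance $B$. The $y_i$ have uniformly bounded moments, and the characteristic function of the sum is bounded by $e^{-\kappa\omega^2/2}$. Fourier inversion therefore gives a uniform Edgeworth expansion. Its odd term vanishes at the mean, so
$$I_\ell=e^{K(s)}(2\pi B)^{-1/2}(1+O(1/n)).$$
Since $L''\ge j$ and $u\eta(u)$ is bounded, Laplace's method gives
$$\int_0^\infty uM\eta(u)e^{-L(u)}du=jt^2e^{-L(t)}\sqrt{2\pi/D}\,(1+O(1/n)).$$
Inserting these estimates and Stirling's formula into (12), we obtain
$$f_\ell=\phi(z)\,w\,(1+O(1/n)),\qquad w=jt^2\sqrt{\frac N{\ell MBD}}.$$

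At a zero of $z$, (4) and (7) give $D-B=jt(\eta+h)=j^2t^2N/(\ell M)$. There we have $(z')^2=R''=w^2$. It follows that $\chi=(w/z'-1)/z$ is $n^{-1/2}$ times a smooth function of $(\kappa,\ell,M)/n$. In particular $\chi'=O(n^{-3/2})$, while $z'$ and $w$ have exact order $n^{-1/2}$. Hence
$$f_\ell=\big(\Phi(z)-\phi(z)\chi\big)'+O(1/n)\,\phi(z)z'.\tag{23}$$
By (8), $\chi=1/r-1/U$ with $U=(s^2-t^2)/(2w)$. At $\kappa=k$, (7) gives $\ell B=m(\ell-ks^2)$ and $MD=m(M+nt^2)$, so
$$U=\frac12\Big(\frac{s^2}{t^2}-1\Big)\sqrt{\frac{(m-k-ks^2)(n-m+nt^2)}{n-k}}.\tag{24}$$

**Theorem 4** (Exact prefactor). *Consider program (1) and write $r=r(m)$. Uniformly on compact subsets of $\{0<\beta<\alpha<1\}$,*
$$P_{err}=\Phi(-r)+\phi(r)\Big(\frac1U-\frac1r\Big)+O\Big(\frac{\Phi(-|r|)}n\Big),\tag{25}$$
*where $1/U-1/r$ is extended continuously to $r=0$. In particular, for fixed $(\alpha,\beta)$ with $\alpha\ne\alpha_w$,*
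$$\min(P_{err},P_{cor})=\frac{e^{nI_{ldp}(\alpha,\beta)}}{\sqrt{2\pi}\,|U|}\,(1+O(1/n)).$$

*Proof.* If $r\ge0$, integrate (23) over $[k_1,k]$, where $k_1=\lceil k/2\rceil$. Theorems 2 and 3, applied to the triple $(k_1,k_1+\ell,k_1+N)$, give $\int_0^{k_1}f_\ell\le\Phi(z(k_1))$. We have $z(k)\le0$ and $z(k_1)\le z(k)-c_1\sqrt n$ for a constant $c_1>0$. So this integral and the boundary term at $k_1$ are exponentially smaller than $\Phi(z(k))$. This gives (25).

If $r<0$, integrate over $[k,2k]$ and argue in the same way for $P_{cor}$. The upper bound of Theorem 3 supplies the remainder estimate $1-\int_0^{2k}f_\ell\le\Phi(-z(2k)+O(n^{-1/2}))$.

The last assertion follows from $\bar\Phi(x)=\phi(x)(x^{-1}+O(x^{-3}))$. ∎

## 4 Large deviations in finite dimensions – nonnegative vectors

### 4.1 Upper bound on $P_{cor}$ – nonnegative vectors

Now let $a=1$. The proof of Theorem 3 used $a=2$ only to check that $\Delta(\infty)\ge0$ and that $z$ has a zero. We keep the notation of Section 3.4 and replace these two steps.

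**The endpoint at infinity.** Write $1/(j-1)=\int_0^\infty ue^{-(j-1)u^2/2}du$. Then (14) and (15) give
$$\phi(0)\int_0^\infty\frac{I_{\ell-2}}{j-1}\,d\kappa=\int_0^\infty\phi(u)Q(u)^{\ell-2}du=\frac{2^{-(\ell-1)}}{\ell-1}.$$
So the term deleted from (21) has total mass $P(N_+=\ell-1)$, where $N_+\sim\mathrm{Bin}(N,1/2)$. By (15), $\int_0^\infty f=P(N_+\ge\ell)$.

As $\kappa\to\infty$ we have $s,t\to0$ and
$$z\to-\operatorname{sgn}(\ell-M)\sqrt{2R_\infty},\qquad R_\infty=\ell\log\frac{2\ell}N+M\log\frac{2M}N.$$
For $1\le\ell<N$, the binomial inequality of [11] states that
$$P(N_+\le\ell-1)\le\Phi\big(\operatorname{sgn}(\ell-M)\sqrt{2R_\infty}\big).$$
For $\ell=N$ the same bound follows from $\bar\Phi(x)\le e^{-x^2/2}$. Hence $\Delta(\infty)\ge0$.

**The case where $z$ has no zero.** The case $M=0$ was covered in Section 3.4. Since $Q(s)$ now runs over $(0,1/2)$, the function $z$ has a zero if $\ell<M$.

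Otherwise $z<0$ and $\lambda=M/\ell\in(0,1]$, and we must show that $\Omega(\infty)\le0$. As $\kappa\to\infty$, we have $\gamma\to0$, $t/s\to\lambda$, and $h,\eta,\nu\to\sqrt{2/\pi}$. By (22),
$$4\sqrt{2/\pi}\;\Omega(\infty)=2\Theta(\lambda)\,\lambda(1+\lambda)(1+3\lambda)-(1-\lambda^2)^2,$$
where $\Theta(\lambda)=R_\infty/\ell=\int_\lambda^1\frac{x-\lambda}{x(1+x)}\,dx$. Bounding the convex function $1/(x(1+x))$ by its chord gives
$$2\Theta(\lambda)\le\frac{(1-\lambda)^2(1+\lambda+\lambda^2)}{3\lambda(1+\lambda)}.$$
It remains to check that $(1+\lambda+\lambda^2)(1+3\lambda)\le3(1+\lambda)^2$. This reduces to $\lambda^2+3\lambda^3\le2+2\lambda$, which holds on $(0,1]$. So (B) applies in every case.

**Theorem 5** (Nonnegative $\ell_1$). *Theorems 3 and 4 hold for program (2), with $s,t,r,U$ computed from (4), (5) and (24) using $a=1$.*

*Proof.* Section 3.3 gives the lower bound. Section 3.4 and the two steps above give the upper bound. Once these bounds are known, Section 3.5 does not depend on the value of $a$. ∎

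### 4.2 Theoretical and numerical comparisons

The shifts $0$ and $2$ in (3) are the best integer shifts that work for both programs.

*The lower shift cannot be raised.* Take program (1) with $m=k$ and $n=k+1$. Then $P_{cor}=2E\bar\Phi(\sqrt k\,|G|)$ has order $k^{-1/2}$. For fixed $\varepsilon\in(0,1)$, (5) gives $\Phi(r(k+\varepsilon))=k^{-(1-\varepsilon)/2+o(1)}$, which is eventually larger.

*The upper shift cannot be lowered to $1$.* Take program (2) with $\alpha>\alpha_w$. By (4) and (5), $\partial R/\partial m=\log(s/t)$. Theorem 5 then gives $P_{err}(m)/\Phi(-r(m+1))\to rs/(Ut)$. Let $\beta\to1$ with $\lambda=(n-m)/(m-k)<1$ fixed. The limit then tends to
$$\frac{2\sqrt{2\Theta(\lambda)\lambda(1+\lambda)}}{1-\lambda^2},$$
which is less than $1$ for small $\lambda$.

The table compares our results with the exact values in [7, Table 1], for program (2) with $k=12$ and $n=36$. It is an illustration and plays no part in the proofs.

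| $m$ | 17 | 19 | 21 |
|---|---|---|---|
| Upper bound $\Phi(-r(m))$ | 0.91 | 0.66 | 0.33 |
| Exact $P_{err}$ | 0.8235 | 0.5113 | 0.2029 |
| Main terms of (25) | 0.822 | 0.509 | 0.201 |
| Lower bound $\Phi(-r(m+2))$ | 0.66 | 0.33 | 0.10 |

## 5 Conclusion

The rate function of [4] was obtained as a logarithmic limit in the proportional regime. We showed that it describes the whole $\ell_1$ transition to within two equations, for every dimension, sparsity and confidence level. In the proportional regime we also replaced the factor $e^{o(n)}$ by an explicit prefactor. We do not know whether the upper shift can be reduced to $1$ for program (1) alone.
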